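# The Worst Graph for Least-Squares Federated Learning: A Subset-Sum Law for Generalized Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Total Variation Minimization (GTVMin) with least-squares models is known to be stable on every communication graph when each node has more samples than features. We determine when this remains true for nodes with fewer samples than features. Let $d$ be the distance from the dimension $p$ to the nearest subset sum of the local sample sizes. For heterogeneous Gaussian mixtures, the largest test loss over all nodes, connected weighted graphs and collaboration strengths is of order $p/d$. This holds for graphs chosen after seeing the data and for networks whose size is exponential in $d$. For identically distributed nodes, the worst classification error is $1/2-\Theta(\sqrt{d/p})$, so one group of nodes with about $p$ samples can be reduced to random guessing. For isotropic data and fixed graphs, we determine the worst asymptotic loss within a factor of two.

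## 1 Introduction

Federated learning (FL) lets nodes train models together without pooling their data (McMahan et al., 2017). It is most useful when no node has enough samples to fit a model alone. A node then depends on its neighbors in every direction that its own data leave undetermined.

GTVMin organizes this dependence through a weighted graph and a collaboration strength $\alpha$ (SarcheshmehPour et al., 2023). Schnoor, Tiomoko and Jung (2026) showed that the least-squares GTVMin solution is bounded and concentrated, with constants independent of the graph, of $\alpha$ and of the number of nodes. Such uniformity matters because the graph is a design choice and is often learned from the training data (Zantedeschi et al., 2020). Their argument requires every local sample size $n_i$ to exceed $p$. We ask: *for which sample sizes is every graph safe?* The answer is governed by

$$d=\min_{S\subseteq\{1,\dots,N\}}\Big|\sum_{i\in S}n_i-p\Big|. \tag{1}$$

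We make three contributions.

- We prove that the worst test loss over all graphs is of order $p/d$, and that graph-independent concentration holds whenever $d$ is proportional to $p$ (Sections 3.1 and 3.2).
- We show that identically distributed nodes beat random guessing on all graphs simultaneously exactly when $d/p$ stays away from zero (Section 3.3).
- We give explicit constants for isotropic data (Section 3.4).

**Related work.** Closest to our setting is Schnoor et al. (2026), whose model we use. They bound the solution by examining the node with the largest coefficient norm, which requires invertible local Gram matrices. We build on this idea by maximizing jointly over a node and a group of nodes. Applying a maximum principle to convex functions of a vector-valued solution is classical (Weinberger, 1975).

For fixed data, weighted least-squares solutions are bounded uniformly over the weights (Stewart, 1989). The extension by Forsgren and Sporre (2001) covers GTVMin and shows that our supremum is finite. Similarly, arbitrary sequences of projections onto finitely many affine subspaces stay bounded (Meshulam, 1996). The recent bound of Bauschke and Tung (2026) is built by induction on the number of subspaces. We instead need a constant that is independent of the number of nodes and has the sharp order near a singularity.

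The risk of a single least-squares fit peaks at $n=p$ (Hastie et al., 2022). Alrashdi et al. (2026) study this peak for a multi-task estimator with a prescribed coupling. Huang et al. (2026) locate several peaks caused by degenerate covariances. Our covariances are well conditioned, and the peaks come from the choice of graph.

## 2 Setup and Assumptions

Section 2.1 recalls GTVMin, Section 2.2 introduces coalitions, and Section 2.3 states the data model.

### 2.1 Generalized Total Variation

Node $i\in V=\{1,\dots,N\}$ holds $n_i$ feature vectors $x\in\mathbb R^p$ with labels $y=\pm1$. The signed observations $yx$ form the columns of $Z_i\in\mathbb R^{p\times n_i}$. Put $F_i=Z_i/\sqrt{n_i}$ and $t_i=\mathbf 1/\sqrt{n_i}$. For symmetric edge weights $A_{ij}\ge0$, GTVMin minimizes

$$\sum_i\tfrac12\|F_i^\top w_i-t_i\|^2+\alpha\sum_{i<j}A_{ij}\|w_i-w_j\|^2 .$$

A *network* $\mathcal G$ is a connected weighted graph on $V$ together with some $\alpha>0$. With $b_{ij}=2\alpha A_{ij}$, the minimizer $\widehat w$ solves

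$$F_i(F_i^\top x_i-r_i)+\sum_jb_{ij}(x_i-x_j)=0,\qquad i\in V, \tag{2}$$

for the targets $r_i=t_i$. If the samples span $\mathbb R^p$, the solution is unique for every network. Norms are Euclidean or operator norms unless marked otherwise.

### 2.2 Coalitions

A *coalition* is a set $S\subseteq V$, with sample size $n(S)=\sum_{i\in S}n_i$ and gap $d_S=|n(S)-p|$. Thus $d=\min_Sd_S$, and $d\le p$ because $S$ may be empty. We write $S+i$ for $S\cup\{i\}$.

### 2.3 Data Model and Assumptions

**Assumption 1 (Proportional sample sizes).** All signed observations are independent, with law $\mathcal N(\mu_i,\Sigma_i)$ at node $i$. For constants $a\in(0,1]$ and $K_\mu,s_1,s_2>0$,

$$\|\mu_i\|\le K_\mu,\qquad s_1I\preceq\Sigma_i\preceq s_2I,\qquad n_i\ge ap,\qquad n(V)>p .$$

Set $k=\lceil1/a\rceil+1$. Unless stated otherwise, $c,c_0,C>0$ depend only on $a,K_\mu,s_1,s_2$. The squared test loss and the classification error at node $i$ are

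$$\mathcal R_i=(1-\mu_i^\top\widehat w_i)^2+\widehat w_i^\top\Sigma_i\widehat w_i,\qquad 
\mathcal E_i=\Phi\Big(-\frac{\mu_i^\top\widehat w_i}{(\widehat w_i^\top\Sigma_i\widehat w_i)^{1/2}}\Big),$$

where $\Phi$ is the standard normal distribution function. Note that

$$c(1+\|\widehat w_i\|^2)\le\mathcal R_i\le C(1+\|\widehat w_i\|^2). \tag{3}$$

## 3 Theoretical Main Results

Sections 3.1 and 3.2 allow heterogeneous data. Sections 3.3 and 3.4 treat the classification error of identically distributed nodes.

### 3.1 Worst-Case Loss of the GTVMin Solution

**Theorem 1 (Subset-sum law).** *Under Assumption 1, let $d\ge1$. With probability at least $1-CN^ke^{-cd}$,*

$$c\,\frac pd\ \le\ \sup_{\mathcal G}\max_{i\in V}\mathcal R_i\ \le\ C\,\frac pd .$$

The supremum is inside the probability, so the graph and $\alpha$ may depend on the data in any way. The number of nodes may be exponential in $d$. If $p/n_i\le1-\varepsilon$ for all $i$, then $d\ge\varepsilon p$, and we recover the boundedness proved by Schnoor et al. (2026).

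The lower bound needs neither a data-dependent graph nor a restriction on $N$.

**Proposition 2 (A bad path).** *Under Assumption 1, let $S$ be a coalition and $D$ an integer with $\max(d_S,1)\le D\le c_0p$. There is a deterministic network whose graph is a path and for which, with probability at least $1-Ce^{-cD}$, every $i\in S$ satisfies*

$$\|\widehat w_i\|^2\ge c\,p/D,\qquad |\mathcal E_i-\tfrac12|\le C\sqrt{D/p}.$$

The path joins $S$ by unit weights and attaches it weakly to the other nodes. The coalition then fits a nearly square system, however much data the rest of the network holds. The main content of Theorem 1 is that no arrangement of many coalitions and weight scales is worse than this by more than a constant.

### 3.2 Concentration of the GTVMin Solution

For $d\ge1$, Appendix A defines an event $\mathcal A$ that does not involve the network and satisfies

$$\mathbb P(\mathcal A^\complement)\le CN^ke^{-cd}. \tag{4}$$

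**Theorem 3 (Observable concentration).** *Under Assumption 1, suppose $d\ge\Delta p$ for some $\Delta>0$, and $\mathbb P(\mathcal A)\ge1/2$. For every network and every $f$ that is $1$-Lipschitz for the norm $\max_i\|w_i\|$,*

$$\mathbb P\big(|f(\widehat w)-\mathbb E[f(\widehat w)\mid\mathcal A]|>t\ \big|\ \mathcal A\big)\le Ce^{-cpt^2},\qquad t>0,$$

*where the constants may also depend on $\Delta$.*

This covers every Lipschitz function of a local model. For $n_i>p$, Schnoor et al. (2026) treat the larger class of functions that are Lipschitz in the Euclidean norm of the stacked vector.

### 3.3 Test Error: Homogeneous Case

Let $\mu_i=\mu$, $\Sigma_i=\Sigma$ and $\gamma=\mu^\top\Sigma^{-1}\mu$. The sample sizes may still differ.

**Theorem 4 (Homogeneous test error).** *Under Assumption 1 with $\|\mu\|\ge1/K_\mu$, let $p\to\infty$ with $\log N=o(p)$ and $d/p\to\Delta$.*

1. *If $\Delta=0$, there are deterministic networks and nodes for which $\mathcal E_i\to1/2$ in probability.*
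2. *If $\Delta>0$, then $\sup_{\mathcal G}\max_i|\mu^\top\widehat w_i-\gamma/(1+\gamma)|\to0$ in probability. With probability tending to one,*
$$\tfrac12-C\sqrt\Delta\ \le\ \sup_{\mathcal G}\max_i\mathcal E_i\ \le\ \tfrac12-c\sqrt\Delta .$$

When $\Delta>0$, even an adversary who sees the data cannot alter the limiting signal through the graph. Only the noise can be amplified.

### 3.4 Test Error: Isotropic Case

Now fix $N$ and $\gamma>0$, and let $\Sigma=I$. Suppose $n_i/p\to a_i>0$, and write $a(S)=\sum_{i\in S}a_i$. Assume $a(V)>1$ and $a(S)\ne1$ for all $S$. Define

$$\Delta_-=\min_{a(S)<1}(1-a(S)),\qquad\Delta_+=\min_{a(S)>1}(a(S)-1).$$

**Theorem 5 (Explicit constants).** *For every fixed network there are numbers $v_i\ge0$ such that, in probability,*

$$\mathcal R_i\to\frac{1+v_i}{1+\gamma},\qquad\mathcal E_i\to\Phi\Big(-\frac{\gamma}{\sqrt{\gamma+(1+\gamma)v_i}}\Big).$$

*Moreover,*

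$$\max\Big(\frac1{\Delta_-},\frac1{\Delta_+}\Big)\ \le\ \sup_{\mathcal G}\max_i\,(1+v_i)\ \le\ \frac1{\Delta_-}+\frac1{\Delta_+}. \tag{5}$$

The limits have the form found by Schnoor et al. (2026) for $n_i>p$, and the new statement is (5). Its constants are universal, whereas those in Theorem 1 deteriorate as $a\to0$. We prove (5) only for networks fixed before $p\to\infty$.

**Special case.** For equal sample sizes with $p/n\to\zeta<N$, the upper bound in (5) is

$$\frac{\zeta}{\{\zeta\}(1-\{\zeta\})},$$

where $\{\zeta\}$ is the fractional part. For $\zeta<1$ this equals $1/(1-\zeta)$, the value for local training, so no graph harms any node. For $\zeta\ge1$, the worst case has a pole at every integer.

## 4 An Example

The following numbers are evaluations of the limiting formulas. Take $N=100$ isotropic nodes with $\gamma=4$ and $n_i=p/2$. Pooled least squares has error $2.4\%$. On a path of tightly joined pairs with sufficiently weak links between them, the error at every node tends to $50\%$ (Remark 11).

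Now let each node discard a fifth of its samples. Then $\zeta=2.5$ and $1+v_i\le10$. The limiting error is at most $\Phi(-4/7)\approx28.4\%$ at every node of every fixed network.

## A Spectral Bounds for Coalitions

We use standard Gaussian, spherical and Bernstein tail bounds without comment (Vershynin, 2018).

Let $F_S=[F_i]_{i\in S}$, and let $t_S$ stack the corresponding targets. Almost surely every $F_S$ has full rank. Write $\sigma_S$ for its smallest nonzero singular value and $P_S$ for the orthogonal projector onto $\ker F_S^\top$, with $P_\emptyset=I$. The least-squares fit of a coalition and its residual are

$$w_S=(F_S^\top)^+t_S,\qquad\rho_S=\|F_S^\top w_S-t_S\|.$$

Call $S$ *light* if $n(S)\le(1-a/2)p$, *heavy* if $n(S)\ge(1+a/2)p$, and *critical* otherwise. Light and critical coalitions have at most $k-1$ members. Every proper subset of a critical coalition is light, and every proper superset is heavy.

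The first lemma is a smoothed-analysis bound of known type (Sankar et al., 2006; Bürgisser and Cucker, 2010).

**Lemma 6 (Smallest singular value).** *Let $Y=W+G\in\mathbb R^{\ell\times q}$ with $\ell\ge q$, where $G$ is standard Gaussian and independent of $W$. Put $D=\ell-q+1$. For a fixed unit vector $v$, the variable $1/(v^\top(Y^\top Y)^{-1}v)$ stochastically dominates $\chi^2_D$. Moreover, $\sigma_{\min}(Y)\ge cD/\sqrt\ell$ with probability at least $1-e^{-D/4}$.*

*Proof.* Condition on $W$. The variable in question is the squared distance from $Yv$ to the independent subspace $Y(v^\perp)$, which has codimension $D$. It is therefore a mixture of noncentral $\chi^2_D$ variables.

For an independent standard Gaussian $g\in\mathbb R^q$ and $m=D/4$, it follows that

$$\mathbb E\sigma_{\min}^{-2m}\cdot\mathbb E|g_1|^{2m}\le\mathbb E\big(g^\top(Y^\top Y)^{-1}g\big)^m\le\mathbb E\|g\|^{2m}\cdot\mathbb E(\chi_D^2)^{-m}.$$

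The chi-square moment formulas give $\mathbb E|g_1|^{2m}\ge(cD)^m$, $\mathbb E\|g\|^{2m}\le(C\ell)^m$ and $\mathbb E(\chi^2_D)^{-m}\le(C/D)^m$. Markov's inequality finishes the proof. ∎

**Lemma 7 (Coalition bounds).** *There are constants $K\ge1\ge h>0$ such that the following hold for each $S$ with $1\le|S|\le k$.*

*(a) With probability at least $1-Ce^{-cp}$, $\|F_S\|\le K$, and $\sigma_S\ge h$ unless $S$ is critical.*

*(b) If $S$ is critical and $\max(d_S,1)\le D\le p$, then $\rho_S^2\le CD/p$ with probability at least $1-Ce^{-cD}$.*

*(c) If $S$ is critical and $d_S\ge1$, then with probability at least $1-Ce^{-cd_S}$,*

$$\sigma_S\ge c\,d_S/p,\qquad\|w_S\|+\rho_S/\sigma_S\le C\sqrt{p/d_S}.$$

*Proof.* The bound on $\|F_S\|$ is standard. If some member has $n_i>2p$, then $S$ is heavy, and $\sigma_S\ge\sigma_{\{i\}}\ge h$ by Lemma 6. Otherwise every column of $F_S$ has covariance at least $s_1I/(2p)$. In law, $F_S$ is then an independent sum $W+\sqrt{s_1/(2p)}\,G$, and Lemma 6 gives the bounds on $\sigma_S$ in (a) and (c).

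For (b), we may assume $n(S)>p$, since otherwise $\rho_S=0$. Put $F_i^\circ=F_i-\mu_it_i^\top$ and $U=\{\mu_i:i\in S\}^\perp$. Let $P$ project onto the orthogonal complement of $F_S^{\circ\top}U$, so that $\operatorname{rank}P\le d_S+k$. Since $F_S^\top=F_S^{\circ\top}$ on $U$, we have $\rho_S\le\sum_{i\in S}\|Pt_i\|$, with each $t_i$ padded by zeros.

The law of $F_i^\circ$ is invariant under right rotations. We may therefore replace $t_i$ by an independent uniform unit vector in $\mathbb R^{n_i}$. Then $\mathbb E\|Pt_i\|^2\le(d_S+k)/n_i$, and spherical concentration gives (b).

It remains to bound $w_S$. If $n(S)<p$, then $\|w_S\|^2=t_S^\top(F_S^\top F_S)^{-1}t_S$, which by Lemma 6 is stochastically at most $Cp/\chi^2_{d_S+1}$. If $n(S)>p$, let $F'$ be the restriction of $F_S$ to $t_S^\perp$. Then $\|F'^\top w_S\|\le\rho_S$, and Lemma 6 gives $\sigma_{\min}(F')\ge c\,d_S/p$. Now apply (b) with $D=d_S$. ∎

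Let $\mathcal A$ be the event that all $F_S$ with $1\le|S|\le k$ have full rank and satisfy the conclusions of (a) and (c). A union bound proves (4).

**Lemma 8 (Delocalization).** *Let $1\le D\le p/2$. Let $Y\in\mathbb R^{p\times(p-D)}$ have independent centered Gaussian columns with covariances between $s_1I$ and $s_2I$. For a unit vector $u$ independent of $Y$, with probability at least $1-Ce^{-cD}$,*

$$|u^\top w|\le C\sqrt{D/p}\,\|w\|+C\|Y^\top w\|/\sqrt D\qquad\text{for all }w .$$

*Proof.* Rotate so that $u=e_1$. Let $y^\top$ be the first row of $Y$, let $Y'$ contain the other rows, and put $Q=(Y'^\top Y')^{-1}$. Each estimate below fails with probability at most $Ce^{-cD}$.

Lemma 6 gives $\|Q\|\le Cp/D^2$. Each $1/Q_{rr}$ is the squared distance from a centered column to an independent subspace of codimension $D$. It exceeds $2s_2D$ with probability at most $e^{-cD}$. By Markov's inequality, at least half of the $Q_{rr}$ are at least $1/(2s_2D)$, so $\operatorname{tr}Q\ge cp/D$.

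Write $y=y_0+\sqrt{s_1}\,g$ with $g$ standard Gaussian and independent of $(y_0,Y')$. A shift cannot increase the Gaussian measure of a symmetric convex set (Anderson, 1955). The lower-tail bound of Laurent and Massart (2000, Lemma 1) therefore gives

$$\mathbb P\big(y^\top Qy\le\tfrac{s_1}2\operatorname{tr}Q\mid y_0,Y'\big)\le\exp\big(-\operatorname{tr}Q/(16\|Q\|)\big)\le e^{-cD}.$$

The minimum over $v$ of $\|u-Yv\|^2=(1-y^\top v)^2+\|Y'v\|^2$ equals $(1+y^\top Qy)^{-1}\le CD/p$. The minimizer satisfies $\|v\|^2\le\|Q\|\|Y'v\|^2\le C/D$. Finally, $u^\top w=(u-Yv)^\top w+v^\top Y^\top w$. ∎

## B The Maximum Principle

The arguments in this appendix are deterministic. We use two elementary facts:

$$\langle v+e,v+e'\rangle\le0\ \Longrightarrow\ \|v\|\le\|e\|+\|e'\|, \tag{6}$$

$$F_S^\top u=0\ \Longrightarrow\ \|u-P_{S+i}u\|\le\|F_i^\top u\|/\sigma_{S+i}. \tag{7}$$

**Lemma 9 (Choice of a node).** *Let $x$ solve (2) for arbitrary matrices and targets. Let $S\ne V$, and let $q$ be convex and differentiable with $F_j^\top\nabla q\equiv0$ for all $j\in S$. Then $j\mapsto q(x_j)$ has a maximizer $i\notin S$, and*

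$$\langle F_i^\top\nabla q(x_i),\,F_i^\top x_i-r_i\rangle\le0 .$$

*Proof.* At any maximizer $i$, equation (2) and convexity give

$$-\langle F_i^\top\nabla q(x_i),F_i^\top x_i-r_i\rangle\ge\sum_jb_{ij}\big(q(x_i)-q(x_j)\big)\ge0.$$

If $i\in S$, the left side vanishes, so all neighbors of $i$ are maximizers too. By connectivity, some maximizer lies outside $S$. ∎

**Proposition 10 (Reduction to one coalition).** *Suppose that every $F_S$ with $1\le|S|\le k$ has full rank and satisfies the conclusion of Lemma 7(a). Then, for every network,*

$$\max_i\|\widehat w_i\|\le C\Big(1+\max_{T\text{ critical}}\big(\|w_T\|+\rho_T/\sigma_T\big)\Big).$$

*Here $C$ depends only on $K,h,k$, and an empty maximum is zero.*

*Proof.* Put $x=\widehat w$ and $R=\max_j\|x_j\|$. Whenever a pair $(i,S)$ has been selected, we write $m=|S|$, $u=P_Sx_i$ and $g=x_i-u$.

*Step 1: finding a critical coalition.* Fix $\Lambda$ with $\Lambda^2>1+4K^2/h^2$. Maximize

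$$q_S(x_i)=\|P_Sx_i\|^2+\Lambda^{2|S|}$$

over nodes $i$ and light coalitions $S$, taking $i\notin S$ by Lemma 9. Comparison with the empty coalition gives $\|g\|\le\Lambda^m$ and $\|u\|^2\ge R^2-\Lambda^{2m}$. Lemma 9 and (6) give $\|F_i^\top u\|\le2K\Lambda^m$.

Let $T=S+i$. If $T$ were light, (7) would give

$$q_S(x_i)-q_T(x_i)\le(4K^2/h^2+1-\Lambda^2)\Lambda^{2m}<0,$$

contradicting maximality. If $T$ is heavy, then $P_T=0$, so (7) gives $\|u\|\le C$ and $R\le C$. In the remaining case $T$ is critical, and the node $i_0=i$ satisfies $\|x_{i_0}\|\ge R-C$ and $\|F_T^\top x_{i_0}\|\le C$.

*Step 2: centering at its fit.* Put $M=1+\|w_T\|+\rho_T/\sigma_T$ and $\rho=\sigma_TM$, so that $\rho_T<\rho\le KM$. Replace $x_j$ by $x_j-w_T$ and $r_j$ by $t_j-F_j^\top w_T$, and redefine $R$ accordingly. Equation (2) still holds, and $R$ changes by at most $M$. It suffices to prove $R\le CM$, so assume $R\ge M$.

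Write $\beta(v)=\|F_T^\top v\|$. Since $\beta(w_T)\le\sqrt k$, we now have

$$\|x_{i_0}\|^2\ge R^2-CRM,\qquad\beta(x_{i_0})\le C. \tag{8}$$

Also $\|r_j\|\le KM$ for all $j$, and $\|r_j\|\le\rho$ for $j\in T$.

Set $\Gamma=60K^4/h^2$, $\varepsilon=1/(12K^2\Gamma^k)$ and $\varepsilon_m=\varepsilon-\Gamma^m\varepsilon^2\in[\varepsilon/2,\varepsilon]$. Define new functions

$$q_S(v)=\|P_Sv\|^2-\varepsilon_{|S|}\beta(P_Sv)^2+\Gamma^{|S|}\rho^2\qquad(S\subsetneq T),$$

$$q_T(v)=\|P_Tv\|^2+146K^4\Gamma^kM^2 .$$

They are convex because $\varepsilon K^2\le1/4$. Let $q^*$ be the maximum of $q_S(x_i)$ over $i\in V$ and $S\subseteq T$. Evaluating at $(i_0,\emptyset)$ and using (8) gives

$$q^*\ge R^2-CRM. \tag{9}$$

If the maximum is attained at $S=V$, then $T=V$ and $P_T=0$. Hence $q^*\le CM^2$, and (9) finishes the proof. Otherwise choose a maximizing pair with $i\notin S$. Lemma 9 and (6) give

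$$\|F_i^\top u\|\le\varepsilon K^2\beta(u)+K\|g\|+\|r_i\|. \tag{10}$$

*Step 3: the maximizing node is outside $T$.* Suppose $i\in T\setminus S$, and put $\omega^2=\rho^2+\varepsilon^2\beta(u)^2>0$. For every vector $e$, expanding the square gives

$$\varepsilon|\beta(u+e)^2-\beta(u)^2|\le\tfrac12\|e\|^2+4K^2\omega^2. \tag{11}$$

Hence

$$0\le q_S(x_i)-q_\emptyset(x_i)\le-\tfrac12\|g\|^2+(\Gamma^m+4K^2)\omega^2 .$$

Thus $\|g\|^2\le10K^2\Gamma^m\omega^2$, and (10) yields

$$\|F_i^\top u\|\le6K^2\Gamma^{m/2}\omega. \tag{12}$$

If $S+i\ne T$, then $S+i$ is light. By (7), (11) and (12),

$$\begin{aligned}q_S(x_i)-q_{S+i}(x_i)&\le\tfrac32\|u-P_{S+i}u\|^2+4K^2\omega^2-(\Gamma-1)\Gamma^m\omega^2\\&\le(54K^4/h^2+4K^2+1-\Gamma)\Gamma^m\omega^2<0 .\end{aligned}$$

If $S+i=T$, then $\beta(u)=\|F_i^\top u\|$. Inequality (12) and the choice of $\varepsilon$ give $\beta(u)\le12K^2\Gamma^{k/2}\rho$. By (7) and $\rho=\sigma_TM$,

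$$q_S(x_i)\le\|P_Tx_i\|^2+144K^4\Gamma^kM^2+\Gamma^kK^2M^2<q_T(x_i).$$

Both cases contradict maximality.

*Step 4: conclusion.* We have $q^*\le\|u\|^2-\frac\varepsilon2\beta(u)^2+CM^2$ and $\|u\|^2+\|g\|^2\le R^2$. By (9), each of $R^2-\|u\|^2$, $\|g\|^2$ and $\beta(u)^2$ is at most $CRM$. By (10), so is $\|F_i^\top u\|^2$. Since $i\notin T$, the coalition $T+i$ is heavy, and

$$h^2\|u\|^2\le\beta(u)^2+\|F_i^\top u\|^2\le CRM .$$

Therefore $R^2\le CRM$. ∎

## C Test Loss and Test Error

### C.1 Heterogeneous case

*Proof of Proposition 2.* Take $c_0<a/2$, so that $S$ is critical. Each estimate below fails with probability at most $Ce^{-cD}$.

List the nodes of $S$ first along a path. Set $b_{ij}=1$ on its edges inside $S$ and $b_{ij}=\varepsilon$ on its other edges. Compare $\widehat w$ with the vector that equals $w_S$ on $S$ and $w_{\{j\}}$ at each $j\notin S$. The latter minimizes every local loss outside $S$, so

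$$\sum_{j\in S}\|F_j^\top\widehat w_j-t_j\|^2+\sum_{\{j,l\}\subseteq S}b_{jl}\|\widehat w_j-\widehat w_l\|^2\le\rho_S^2+\varepsilon\Xi, \tag{13}$$

where $\Xi$ is a finite random variable that does not depend on $\varepsilon$. Choose a deterministic $\varepsilon$ with $\mathbb P(\varepsilon\Xi>1/p)\le e^{-p}$. Lemma 7(a,b) and $|S|\le k$ then give

$$\|F_S^\top\widehat w_i-t_S\|\le C\sqrt{D/p},\qquad i\in S. \tag{14}$$

Rotate the samples of each node $j\in S$ so that $t_j$ becomes $e_1$. Then $F_j$ becomes $[m_j,\ Y_j/\sqrt{n_j}]$. Here $m_j$ is the sample mean, and $Y_j$ has $n_j-1$ independent $\mathcal N(0,\Sigma_j)$ columns that are independent of $m_j$.

There are at least $p-D-k$ such columns in total. For an integer $L\ge k+1$ with $LD\le p/2$, collect $p-LD$ of them in $Y$. For small $c_0$, (14) gives $m_i^\top\widehat w_i\ge1/2$ and $\|Y^\top\widehat w_i\|\le C\sqrt D$. Lemma 8, applied in the directions of $m_i$ and $\mu_i$, gives

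$$|m_i^\top\widehat w_i|+|\mu_i^\top\widehat w_i|\le C\sqrt{LD/p}\,\|\widehat w_i\|+C/\sqrt L,$$

with $C$ independent of $L$. Fix $L$ so that $C/\sqrt L\le1/4$, and take $c_0\le1/(2L)$. It follows first that $\|\widehat w_i\|\ge c\sqrt{p/D}$, and then that $|\mu_i^\top\widehat w_i|\le C\sqrt{D/p}\,\|\widehat w_i\|$. The bound on $\mathcal E_i$ follows because $\Phi$ is Lipschitz. ∎

*Proof of Theorem 1.* On $\mathcal A$, Proposition 10 and Lemma 7(c) give $\|\widehat w_i\|^2\le Cp/d$ for all nodes and networks. With (3), this is the upper bound. The lower bound is Proposition 2 with $D=d$ if $d\le c_0p$, and it follows from (3) otherwise. ∎

**Remark 11.** The proof of Proposition 2 uses the network only through (14), which also holds in two other situations.

- Let $1\le d_S=d\le c_0p$. Suppose that $S$ is connected by edges with $b_{ij}\ge1$ and that the edges leaving $S$ have total weight at most $(d/p)^2$. On $\mathcal A$, changing only the models in $S$ to $w_S$ gives (13) with $Cd/p$ in place of $\varepsilon\Xi$. So polynomially weak links suffice.
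- If $V$ splits into coalitions with exactly $p$ samples each, their fits have zero loss. Linking them weakly gives (14) for all of them at once.

### C.2 Homogeneous case

Put $w_*=\Sigma^{-1}\mu/(1+\gamma)$. Then $x_i=\widehat w_i-w_*$ solves (2) with

$$r_j=\frac1{\sqrt{n_j}}\Big(\mathbf 1-\frac{\xi_j}{1+\gamma}\Big),\qquad\xi_j=Z_j^\top\Sigma^{-1}\mu .$$

The entries of $\xi_j$ are independent $\mathcal N(\gamma,\gamma)$ variables. Split $r_j=r_j^\parallel+r_j^\perp$ into its components parallel and orthogonal to $\xi_j$. We use two properties.

**(R1)** Since $\mathbb E\langle\xi_j,r_j\rangle=0$, Bernstein's inequality gives $\mathbb P(\|r_j^\parallel\|>\tau)\le Ce^{-c_\tau p}$ for each $\tau>0$. Also $\|r_j\|^2\to1/(1+\gamma)$ in probability.

**(R2)** The matrix $Z_j-\mu\xi_j^\top/\gamma$ has i.i.d. centered Gaussian columns and is independent of $\xi_j$. Given $\xi_j$, right rotations that fix $\xi_j$ therefore preserve the law of $F_j$. They leave $B_j=F_jF_j^\top$ unchanged. In any function of $(B_j,F_jr_j^\perp)_{j\in V}$, we may thus replace the $r_j^\perp$ by vectors of the same lengths with independent uniform directions in $\xi_j^\perp$.

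*Proof of Theorem 4.* Part 1 is Proposition 2 with $D=d+\lceil\sqrt p\rceil$.

For part 2, work on $\mathcal A$, whose probability tends to one. There, $\|x_i\|\le R$ for all networks and $\sigma_S\ge h_0$ for $1\le|S|\le k$, with constants $R,h_0$ that depend on $\Delta$.

Fix $\eta>0$. Define $\kappa_0=0$ and

$$\kappa_{m+1}=\kappa_m+2\tau+\frac{RK}{h_0}\sqrt{\frac{2\tau+\kappa_m}\eta},$$

with $\tau>0$ so small that $\kappa_k\le\eta$. A *word* of length $\ell$ is a product $W$ of $\ell$ matrices of the form $I-B_j/K^2$ or $P_S$ with $1\le|S|\le k$. On $\mathcal A$, words are contractions.

Let $\nu=\mu/\|\mu\|$ and $L=(2R+2\eta)/\tau$. With probability tending to one,

$$|\langle W\nu,F_jr_j\rangle|\le\tau\quad\text{for all }j\text{ and all words of length at most }L. \tag{15}$$

Indeed, each word is a function of the Gram matrices $B_l$. By (R1), (R2) and spherical concentration, each inequality fails on $\mathcal A$ with probability at most $Ce^{-c_\tau p}$. There are only $e^{o(p)}$ inequalities.

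Assume (15) and take any network. Maximize the score

$$\langle u,x_i\rangle-\eta\|u\|^2-\tau\ell+\kappa_{|S|}$$

over nodes $i$, vectors $u=W\nu$ with $W$ of any length $\ell$, and coalitions $S$ with $|S|\le k$ and $F_S^\top u=0$. The empty word scores at least $-R-\eta$, so a maximizer exists and has $\ell\le L$.

Suppose that $n(S)<p$ at the maximizer, and let $m=|S|<k$. By Lemma 9 for $q=\langle u,\cdot\rangle$ and by (15), we may take $i\notin S$ with $\langle F_i^\top u,F_i^\top x_i\rangle\le\tau$. Replacing $(u,S)$ by $((I-B_i/K^2)u,\emptyset)$ changes the score by at least

$$-2\tau-\kappa_m+\eta\|F_i^\top u\|^2/K^2 .$$

Hence $\|F_i^\top u\|^2\le K^2(2\tau+\kappa_m)/\eta$. By (7), replacing $(u,S)$ by $(P_{S+i}u,S+i)$ then raises the score by at least

$$-R\|F_i^\top u\|/h_0-\tau+\kappa_{m+1}-\kappa_m\ge\tau,$$

a contradiction.

Thus $n(S)\ge p$, which forces $u=0$. The maximal score is at most $\eta$, and comparison with the empty word gives $\langle\nu,x_j\rangle\le2\eta$ for every $j$. The same argument applies to $-\nu$. Since $\eta$ was arbitrary, the signal converges uniformly to $\mu^\top w_*=\gamma/(1+\gamma)$.

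Theorem 1 now gives $\mathcal E_i\le\Phi(-c\sqrt\Delta)$ for all nodes and networks. The lower bound on the worst error is Proposition 2 if $d\le c_0p$, and it is trivial otherwise. ∎

### C.3 Isotropic case

We use the following case of Wagner et al. (2012, Theorem 1). Let $y_r\in\mathbb R^m$ be independent centered Gaussian vectors with covariances $C_r$, where $m\|C_r\|$ is bounded. Suppose that their number and the ranks of the $C_r$ are proportional to $m$. Let $M\succeq0$ and $\Theta$ be bounded deterministic matrices, and let $\lambda>0$. Then, almost surely,

$$\frac1m\operatorname{tr}\Theta\Big[\Big(\sum_ry_ry_r^\top+M+\lambda I\Big)^{-1}-\overline Q\Big]\to0,\qquad\overline Q=\Big(\sum_r\frac{C_r}{1+e_r}+M+\lambda I\Big)^{-1},$$

where $(e_r)$ is the unique nonnegative solution of $e_r=\operatorname{tr}C_r\overline Q$.

*Proof of Theorem 5.* Decrease $a$ so that $k\ge N$, and work on $\mathcal A$.

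*The limit.* Let $\Psi_j$ be bounded matrices that are functions of the Gram matrices. Properties (R1), (R2) and concentration of quadratic forms on spheres give

$$\Big\|\sum_j\Psi_jF_jr_j\Big\|^2=\frac1{1+\gamma}\sum_j\frac{\operatorname{tr}(\Psi_jB_j\Psi_j^\top)}{n_j}+o_{\mathbb P}(1). \tag{16}$$

Let $L_b$ be the Laplacian of $(b_{ij})$ and $H=L_b\otimes I+\operatorname{blockdiag}(B_j)$. Connectivity and $\sigma_V\ge h_0$ give $H\succeq c_{\mathcal G}I$, with $c_{\mathcal G}>0$ independent of $p$. With $Q=(H+\lambda I)^{-1}$, put

$$U_i(\lambda)=\sum_j\operatorname{tr}(Q_{ij}B_jQ_{ji})/n_j .$$

Then $U_i(\lambda)=U_i(0)+O(\lambda)$, and (16) gives $(1+\gamma)\|x_i\|^2=U_i(0)+o_{\mathbb P}(1)$.

Fix $\lambda>0$, and multiply each $B_j$ in $H$ by $1+sp/n_j$. The function $s\mapsto\operatorname{tr}Q_{ii}/p$ is convex near zero, with derivative $-U_i(\lambda)$ at zero. Removing the means is a perturbation of bounded rank and changes this function by $O(1/p)$. By the cited theorem it converges to $T_{ii}(s)$, where the $N\times N$ matrix $T$ solves

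$$T=\big(L_b+\lambda I+\operatorname{diag}(g_j)\big)^{-1},\qquad\frac1{g_j}=\frac1{1+s/a_j}+\frac{T_{jj}}{a_j}.$$

Here boundedness and uniqueness of the solution allow us to replace $n_j/p$ by $a_j$.

At $s=0$, this fixed-point map for $(T_{jj})_j$ has Jacobian $J_{ij}=\pi_{ij}^2/a_j$, where $\pi_{ij}=T_{ij}g_j$. Its derivative in $s$ is $-J\mathbf 1$. We show below that the row sums of $J$ are less than one. The implicit function theorem and convergence of derivatives of convex functions then give

$$1+U_i(\lambda)\to[(I-J)^{-1}\mathbf 1]_i. \tag{17}$$

Letting $\lambda\to0$ shows that $U_i(0)$ has a deterministic limit $v_i$. Theorem 4 gives $\mu^\top x_i\to0$, and the limits of $\mathcal R_i$ and $\mathcal E_i$ follow from $\widehat w_i=w_*+x_i$.

*The upper bound.* As the inverse of an M-matrix, $T$ is entrywise nonnegative. Since $L_b\mathbf 1=0$, we have $\sum_jT_{ij}(\lambda+g_j)=1$, so $\sum_j\pi_{ij}\le1$. For $i\ne j$,

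$$\Big(\sum_lb_{il}+\lambda+g_i\Big)T_{ij}=\sum_lb_{il}T_{lj},$$

so the largest entry of column $j$ is $T_{jj}$. Hence $0\le\pi_{ij}\le T_{jj}g_j<a_j$.

Each row sum of $J$ is therefore at most the knapsack value

$$\theta=\max\Big\{\sum_j\pi_j^2/a_j:\ 0\le\pi_j\le a_j,\ \sum_j\pi_j=1\Big\}.$$

A convex function attains its maximum at a vertex. There, $\pi_j=a_j$ on some coalition $S$, one further coordinate equals $\pi_l=1-a(S)\in(0,a_l)$, and the others vanish. Thus $1-\theta=\pi_l(a_l-\pi_l)/a_l$, and

$$\frac1{1-\theta}=\frac1{1-a(S)}+\frac1{a(S+l)-1}\le\frac1{\Delta_-}+\frac1{\Delta_+}.$$

The Neumann series in (17) gives the upper bound in (5).

*The lower bound.* Choose $S$ with $|a(S)-1|=\Delta:=\min(\Delta_-,\Delta_+)$. The case $S=\emptyset$ is trivial. Otherwise use the path of Appendix C.1, with weights $1/\varepsilon$ inside $S$ and $\varepsilon$ elsewhere.

On $\mathcal A$, the variable $\Xi$ in (13) is bounded by a constant that depends on $N$ and $\Delta$. Hence $\|F_S^\top\widehat w_i-t_S\|^2\le\rho_S^2+O(\sqrt\varepsilon)$ for $i\in S$, that is, $\|F_S^\top(\widehat w_i-w_S)\|^2=O(\sqrt\varepsilon)$. It follows that

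$$\|x_i\|\ge\|(I-P_S)x_i\|\ge\|(F_S^\top)^+r_S\|-O(\varepsilon^{1/4}).$$

Apply (16) with $\Psi_j=(F_SF_S^\top)^+$ for $j\in S$ and $\Psi_j=0$ otherwise. This gives

$$(1+\gamma)\|(F_S^\top)^+r_S\|^2=\|X\|_F^2+o_{\mathbb P}(1),\qquad X=(F_S^\top)^+\operatorname{blockdiag}(n_j^{-1/2}I).$$

With $Z_S=[Z_j]_{j\in S}$, we have $XZ_S^\top=I-P_S$, so $\|X\|_F\ge\|Z_S^+\|_F$. The Marchenko–Pastur law is unaffected by the rank-one mean and gives $\|Z_S^+\|_F^2\ge\min(a(S),1)/\Delta-o_{\mathbb P}(1)$. Letting $\varepsilon\to0$, the supremum in (5) is at least $1+\min(a(S),1)/\Delta\ge1/\Delta$. ∎

## D Observable Concentration

*Proof of Theorem 3.* Take two distinct datasets $F,F'$ in $\mathcal A$ and one network. Put

$$\delta=\max_j\|F_j-F_j'\|,\qquad v_j=(\widehat w_j-\widehat w_j')/\delta,\qquad R=\max_j\|v_j\|.$$

We show that $R\le C$, and may assume $R\ge1$. On $\mathcal A$, the solutions are bounded and $\sigma_S\ge h_0$ for $1\le|S|\le k$. In particular, $\|P_S-P_S'\|\le C\delta$.

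The pairs $(\widehat w_j,\widehat w_j')$ solve (2) with the block-diagonal matrices $F_j\oplus F_j'$. For $n(S)<p$ and a constant $\Lambda\ge1$, define

$$q_S(w,w')=\|P_Sw-P_S'w'\|^2/\delta^2+\Lambda^{|S|}R .$$

The constants below do not depend on $\Lambda$. Since $(P_S\widehat w_j-P_S'\widehat w_j')/\delta=P_Sv_j+O(1)$, the value of $q_S$ at node $j$ is $\|P_Sv_j\|^2+\Lambda^{|S|}R+O(R)$.

Choose a maximizing pair with $i\notin S$ by Lemma 9, and put $m=|S|$, $u=P_Sv_i$ and $g=v_i-u$. Comparison with the empty coalition gives

$$\|g\|^2\le C\Lambda^mR,\qquad\|u\|^2\ge R^2-C\Lambda^mR .$$

With the bounded residuals $e=F_i^\top\widehat w_i-t_i$ and $e'=F_i'^\top\widehat w_i'-t_i$, the inequality in Lemma 9 reads

$$\big\langle u+O(1),\ (P_SF_ie-P_S'F_i'e')/\delta\big\rangle\le0 .$$

The second vector equals $P_SF_iF_i^\top v_i+O(1)$. Therefore $\langle F_i^\top u,F_i^\top(u+g)\rangle\le CR$, and $\|F_i^\top u\|^2\le C\Lambda^mR$. By (7), $\|u-P_{S+i}u\|^2\le C\Lambda^mR$.

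If $n(S+i)<p$, then $q_S-q_{S+i}\le(C-\Lambda)\Lambda^mR$ at node $i$. This contradicts maximality once $\Lambda>C$. Hence $P_{S+i}=0$, so $R^2\le C\Lambda^kR$. We have proved

$$\max_i\|\widehat w_i-\widehat w_i'\|\le C\delta\le Cp^{-1/2}\Big(\sum_j\|Z_j-Z_j'\|_F^2\Big)^{1/2}.$$

We conclude as in Schnoor et al. (2026). Extend $f(\widehat w)$ from $\mathcal A$ to a $Cp^{-1/2}$-Lipschitz function of all the data, and apply Gaussian concentration. Conditioning on $\mathcal A$ at most doubles the tails and shifts the mean by $O(p^{-1/2})$. Both effects are absorbed in the constants. ∎
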